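# Repeated curation is early-stopped training on the truth

Claude

*Autonomous unpublished manuscript*

## Abstract

When clean examples are unavailable, a prior for an inverse problem is often fit to the reconstructions of an older method. Siahkoohi and Alemohammad showed that, for an archive of posterior samples, this moves the old regularizer by one expectation–maximization step and does not lower the likelihood of the measurements. We determine where repeated steps take the prior. For Gaussian noise and any bounded forward operator, $t$ rounds agree, up to an explicit error, with $t$ units of gradient ascent on the log-likelihood of the clean truths. The bound holds for every regularizer and every truth, singular ones included. Its constants are free of dimension, and its rate is optimal up to a constant in the exponent. As a consequence, a direction observed at strength $\varepsilon$ acquires the truth's $k$-th conditional moment after about $\varepsilon^{-2k}$ rounds, and between these times the prior is an entropy projection of the regularizer. For a fixed operator we obtain matching upper and lower bounds on the error after $t$ rounds.

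## 1 Introduction

Learned priors need training examples, and in many imaging problems the only examples are reconstructions made under a handcrafted regularizer $\rho$. Siahkoohi and Alemohammad (2026), cited below as SA, call the fitting of a prior to such an archive *curation*. Their Theorem 1 identifies the prior curated from posterior samples with one expectation–maximization (EM) step from $\rho$.

The progress that theorem certifies is in measurement space: the likelihood of the data does not decrease. In an ill-posed problem, priors with almost the same data likelihood can be far apart, so this does not locate the curated prior. SA find the limit of repeated curation when the operator is linear and both priors are Gaussian. We ask where the prior is after $t$ rounds, when the operator may be nonlinear and the priors are arbitrary.

Our answer compares curation with an oracle that sees clean truths. The oracle tilts $\rho$ by back-projected functions of the data and runs gradient ascent on the truths' log-likelihood. We show that $t$ rounds of curation reproduce the oracle stopped at time $t$ (Theorem 1). Up to the same error, the log-likelihood gained on the truths lies between $V(t)$ and $2V(t)$, where $V(t)$ is the value of a convex problem. The two factors and the rate of the error are sharp (Proposition 2). For these stronger conclusions we assume Gaussian noise and a bounded operator, which SA's one-step identity does not need.

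The theorem tells us how long an inherited assumption lasts. A weakly illuminated direction is corrected one moment at a time, and we identify the prior at each stage (Theorem 2). For a fixed operator, the error after $t$ rounds is that of the best log-polynomial correction of $\rho$ of degree $(1+o(1))\log t/\log\log t$ (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main result, Section 5 draws its consequences, and Section 6 gives an example.

## 2 Related work

The update is due to Richardson (1972) and Lucy (1974). Its convergence in finite dimensions is due to Csiszár and Tusnády (1984) and Vardi et al. (1985), whose telescoping inequality we use. In the continuum, the divergence from an exact solution decreases along the iteration, and weak convergence holds under further hypotheses (Resmerita et al., 2007; see Clason et al., 2018, for a survey). Aubin-Frankowski et al. (2022) read the update as mirror descent and bound the data misfit by $O(1/t)$ when a solution has finite relative entropy. Clerc et al. (2026) and Modrzyk et al. (2026) develop this reading. These results do not identify the iterate at a finite time, which is what Theorem 1 does.

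Our oracle is a known object. It is the entropic case of the dual gradient flow studied by Jin and Wang (2022), and a continuous-time form of the entropic Landweber method (Burger et al., 2019). Comparing a stopped flow with a penalized problem is also familiar (Suggala et al., 2018), and $V(t)/t$ is a variant of the index of resolvability of Barron and Cover (1991). What is new is that EM follows this flow over arbitrarily long times and from an arbitrary start.

Katsevich and Bandeira (2023) expand the Gaussian mixture likelihood at low signal-to-noise ratio and find that optimizing it matches moments one order at a time. The hierarchy in Theorem 2 is their idea. They leave the nonparametric case aside. There the first few moments do not determine the prior, and we prove which prior the iteration selects and when.

We also need comparisons between divergences of Gaussian mixtures. Jia et al. (2023) compare $\chi^2$ with squared Hellinger distance, Lee and Ma (2026) make this dimension-free, and Jung and Gao (2026) use Hermite expansions to compare both with total variation. Lemma 1 contains the Lee–Ma comparison, for which we claim no credit. We prove the lemma in full because we need a fourth-moment bound as well.

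## 3 Curation and the oracle

**The measurement model.** The unknown $x$ lies in a measurable space $X$ and has law $p_\star$, the *truth*. We observe $y\sim\mathcal N(F(x),\Gamma)$ in $\mathbb R^m$, with $F$ measurable and $\Gamma\succ0$. Our standing assumption is that, for some $F_0\in\mathbb R^m$ and $\Delta\ge1$,
$$
z(x):=\Gamma^{-1/2}\big(F(x)-F_0\big)\quad\text{satisfies}\quad |z(x)|\le\Delta\ \text{ on }X. \tag{1}
$$
This holds for any continuous operator on a compact set of models. By the maximum principle it also holds for SA's groundwater operator, with no bound on the permeability. We whiten the data, so that $y\sim\mathcal N(z(x),I)$. Throughout, $C$ and $c$ are positive constants that depend only on $\Delta$ and may change from line to line.

**Residuals and back-projection.** A prior $\mu$ has measurement law $\mu^Y$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2_\star:=L^2(p_\star^Y)$, and put
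$$
u_\mu=\frac{d\mu^Y}{dp_\star^Y},\qquad v_\mu=1-u_\mu,\qquad (K\varphi)(x)=\mathbb E[\varphi(y)\mid x].
$$
Thus $\|v_\mu\|^2=\chi^2(\mu^Y\|p_\star^Y)$. For $\varphi\in L^2_\star$, the back-projection $K\varphi$ is a bounded continuous function of $z(x)$ (Appendix A.1), and
$$
\mathbb E_{p_\star}K\varphi-\mathbb E_\mu K\varphi=\langle v_\mu,\varphi\rangle. \tag{2}
$$

**The legacy loop.** By SA's Theorem 1, curation with posterior samples maps $\mu$ to $\mathcal T[\mu]=K(1/u_\mu)\,\mu$. We study $\pi_0=\rho$, $\pi_{t+1}=\mathcal T[\pi_t]$. Their curated prior is $\pi_1$.

**The oracle.** The *gain* of a prior is the log-likelihood it adds on clean truths,
$$
G(\mu)=\mathbb E_{p_\star}\log\frac{d\mu}{d\rho}.
$$
We apply this only to priors whose density is given by a formula that is positive and continuous in $z(x)$, and we always use that version of the density. The gain is then finite even for a singular truth.

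For $\varphi\in L^2_\star$ let $\rho_\varphi\propto e^{K\varphi}\rho$. The oracle runs gradient ascent on the gain in $L^2_\star$:
$$
\dot\psi_\tau=\nabla_\varphi G(\rho_\varphi)\big|_{\varphi=\psi_\tau},\qquad\psi_0=0,\qquad\nu_\tau:=\rho_{\psi_\tau}. \tag{3}
$$
Its progress is measured by
$$
V(t)=\min_\nu\Big\{\mathrm{KL}(\nu\|\rho)+\frac t2\|v_\nu\|^2\Big\}, \tag{4}
$$
the least cost of fitting the data when misfit has weight $t/2$.

## 4 The archive law after many rounds

The standing assumption (1) is in force in every statement. Proofs are collected in Appendix A.

### 4.1 Curation follows the oracle

**Theorem 1 (Repeated curation is early-stopped training on the truth** *(any regularizer, truth and dimension)***).** *There are $C,c>0$, depending only on $\Delta$, such that the following holds. For an integer $t\ge1$ put*
$$
\Lambda_t=\log\Big(16+\frac{t}{1+V(t)}\Big),\qquad \eta_t=C\exp\Big(-\frac{c\,\Lambda_t}{\log\Lambda_t}\Big).
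$$
*Then*
$$
\mathrm{KL}(\pi_t\|\nu_t)+\mathrm{KL}(\nu_t\|\pi_t)\le\eta_tV(t), \tag{5}
$$
*and every prior $\mu$ satisfies*
$$
\Big|\mathbb E_\mu\log\frac{d\pi_t}{d\nu_t}\Big|\le\eta_t\big(V(t)+t\|v_\mu\|^2\big). \tag{6}
$$
*The gain of the curated prior obeys*
$$
(1-\eta_t)V(t)\le G(\pi_t)\le(2+\eta_t)V(t). \tag{7}
$$

Inequality (7) measures progress on the truths themselves, and from both sides. Inequality (5) locates the prior. The factor $\eta_t$ vanishes under a support condition alone.

**Corollary 1 (Singular truths are covered** *(support condition)***).** *Let $S$ be the support of $z$ under $p_\star$. If $S$ lies in the support of $z$ under $\rho$, then $\eta_t\to0$. If moreover there are constants $A,d$ with $\rho(|z-z'|\le r)\ge(r/A)^d$ for all $z'\in S$ and $0<r\le1$, then*
$$
V(t)\le d\log(A\sqrt t)+C,
$$
*and the left side of (5) tends to zero.*

The second condition holds for every truth when $X$ is a convex body, $F$ is Lipschitz, and $\rho$ has a density bounded below. For a truth carried by points or by a lower-dimensional manifold, $\pi_t$ and $\nu_t$ remain singular to it, yet they merge with each other in total variation.

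The mechanism is a refinement of SA's one-step identity. By (2), the gradient in (3) is the residual $v_{\nu_\tau}$, so a unit gradient step from $\mu$ adds $Kv_\mu$ to the log-density.

**Proposition 1 (One round is a perturbed gradient step** *(any starting prior)***).** *For every prior $\mu$ and integer $n\ge1$ there is $w\in L^2_\star$ with*
$$
\Big\|\log\frac{d\mathcal T[\mu]}{d\mu}-K(v_\mu+w)\Big\|_\infty\le2^{-n}\|v_\mu\|^2,
\qquad
\|w\|\le2^{-n}\|v_\mu\|+B_n\|v_\mu\|^2,
$$
*where $B_n=(n+1)^{Cn}$.*

A plain Taylor expansion leaves an error $C\|v_\mu\|^2$ per round. Summing these errors gives only $CV(t)$, the size of the whole gain. Proposition 1 moves all but a small fraction of the error into the range of $K$, where the stability of the flow absorbs it.

### 4.2 Sharpness

**Proposition 2 (The factors and the rate are sharp** *(one-dimensional witnesses)***).** *Let $X=[-1,1]$ and let $\rho$ be uniform. Let $p_\star\ne\rho$ have a density between two positive constants.*

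*(i) For $z(x)=x$, $G(\pi_t)/V(t)\to1$ as $t\to\infty$. For $z(x)=\varepsilon x$ and $t=\lfloor1/\varepsilon\rfloor$, $G(\pi_t)/V(t)\to2$ as $\varepsilon\to0$. In both cases $\eta_t\to0$.*

*(ii) For $z(x)=x$ there is $A<\infty$ such that the left side of (5) is at least $\exp(-A\log t/\log\log t)$ for infinitely many $t$.*

In (ii), $V$ is bounded, so (5) is an upper bound of the same form. In particular, no power of $1/t$ can replace $\eta_t$.

**Remark 1 (Other noise).** Suppose $y=z(x)+\text{noise}$, with $z$ bounded and independent noise whose log-density is Lipschitz. Laplace, logistic and Student noise are examples. Then (5)–(7) hold with an $\eta_t$ that tends to zero with $(1+V(t))/t$, uniformly in the regularizer and the truth. We claim no rate in this case.

## 5 What is corrected, and when

**Weakly illuminated directions.** SA show that curation never changes the regularizer's conditional on an exact kernel. For Gaussian priors they also bound the effect of one step on a direction with a small singular value. To follow such directions over many rounds, let
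$$
z(x)=\big(z_R(x),\,\varepsilon z_B(x)\big),\qquad0<\varepsilon\le1,\qquad|(z_R,z_B)|\le\Delta,
$$
with $z_R,z_B,\rho,p_\star$ fixed.

Let $\mathcal P_k$ be the polynomials in $(z_R,z_B)$ of degree at most $k$ in $z_B$ and any degree in $z_R$. Let $\mathcal M_k$ be the priors that agree with $p_\star$ in expectation on $\mathcal P_k$. These priors have the true law of $z_R$ and the true conditional moments of $z_B$ given $z_R$ up to order $k$. Put
$$
I_k=\inf_{\nu\in\mathcal M_k}\mathrm{KL}(\nu\|\rho).
$$
The set $\mathcal M_k$ is convex and closed in total variation, so a finite infimum is attained at a unique prior $\mu_k$ (Csiszár, 1975).

**Theorem 2 (Weak directions are corrected one moment at a time** *(any priors with $I_k$ finite)***).** *Fix $k\ge0$ with $I_k<\infty$. Along any sequence of pairs $(\varepsilon,t)$ with*
$$
t\varepsilon^{2k}\to\infty\qquad\text{and}\qquad t\varepsilon^{2k+2}\to0,
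$$
*we have $\mathrm{KL}(\mu_k\|\pi_t)\to0$. If $\mu_j=\mu_k$ for some $j<k$, the first condition may be weakened to $t\varepsilon^{2j}\to\infty$. If $(z_R,z_B)$ has the same law under $\mu_k$ and $p_\star$, the second may be dropped.*

The prior $\mu_0$ joins the true law of $z_R$ to the regularizer's conditional given $z_R$. So SA's frozen prior is the first stage of a hierarchy. Each later stage adds one order of moments and otherwise stays as close to $\rho$ as it can.

**A fixed operator.** Let $H$ be the relative entropy of the law of $z$ under $p_\star$ with respect to its law under $\rho$. If $H<\infty$, let $p_\dagger$ be $\rho$ reweighted by the density ratio of these two laws. It has the true law of $z$ and the regularizer's conditional given $z$. Define
$$
D_k=\inf_{\deg q\le k}\mathrm{KL}\Big(p_\dagger\,\Big\|\,\frac{e^{q(z)}\rho}{\mathbb E_\rho e^{q(z)}}\Big),
$$
the error of the best log-polynomial correction of $\rho$. Errors of this kind were studied by Barron and Sheu (1991).

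**Theorem 3 (The number of rounds sets a polynomial degree** *(fixed operator)***).** *Suppose $H<\infty$, and suppose the true law of $z$ dominates a positive multiple of Lebesgue measure on some cube. Fix $\beta\in(0,1)$, and put $\kappa_t=\log t/\log\log t$ and $k_\pm=\lfloor(1\pm\beta)\kappa_t\rfloor$. For all large $t$,*
$$
D_{k_+}-e^{-c\kappa_t}\ \le\ \mathrm{KL}(p_\dagger\|\pi_t)\ \le\ D_{k_-}+e^{-c\kappa_t}.
$$

Both bounds hold for each individual truth. For example, if $D_k\sim Ak^{-s}$ with $A,s>0$, then $\mathrm{KL}(p_\dagger\|\pi_t)\sim A\kappa_t^{-s}$, with the same constant.

## 6 A two-dimensional example

Take $X=[-1,1]^2$ and $z(x)=(x_R,\varepsilon x_B)$. Under both $\rho$ and $p_\star$, let the coordinates be independent and let $x_R$ have a density between two positive constants. Let $x_B$ be a centered Gaussian truncated to $[-1,1]$, with scale $s_\rho$ under the regularizer and $s_\star>s_\rho$ under the truth. The regularizer is therefore overconfident about $x_B$.

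Here $\mu_0=p_\star(x_R)\rho(x_B)$. Its conditional mean is already correct, so $\mu_1=\mu_0$. The function $\log(dp_\star/d\rho)$ is a bounded function of $x_R$ plus a quadratic in $x_B$. Hence $\mathrm{KL}(\nu\|\rho)=\mathrm{KL}(\nu\|p_\star)+\mathrm{KL}(p_\star\|\rho)$ on $\mathcal M_2$, and $\mu_2=p_\star$. Theorem 2 and Pinsker's inequality give, in total variation,
$$
\pi_t\to p_\star(x_R)\,\rho(x_B)\quad\text{if }1\ll t\ll\varepsilon^{-4},
\qquad
\pi_t\to p_\star\quad\text{if }t\gg\varepsilon^{-4}.
$$
The operator is injective and the data are unlimited, yet the overconfidence lasts for order $\varepsilon^{-4}$ rounds. The same power appears in SA's lower bound on the number of observations needed to detect a wrong spread.

## 7 Discussion

Assumption (1) excludes a nonzero linear operator on all of $\mathbb R^d$, so SA's closed forms for Gaussian priors are not special cases of our results. We do not know whether Theorem 1 holds there. Our constants deteriorate quickly with $\Delta$, and we have not optimized them. The analysis concerns exact posterior samples and the population measurement law. It does not cover finite archives or archives of point estimates.

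## 8 Conclusion

Under Gaussian noise and a bounded operator, repeated curation follows gradient ascent on the likelihood of the truths, with the number of rounds as the stopping time. This determines the gain on clean data to within a factor of two. It also determines which features of the truth have been acquired after a given number of rounds, and which are still supplied by the regularizer.

## A Supporting results and proofs

### A.1 Gaussian estimates

Let $\gamma=\mathcal N(0,I_m)$, and write $|f|_p$ for the norm of $L^p(\gamma)$. Put
$$
\ell_z(y)=e^{z\cdot y-|z|^2/2},\qquad L_\mu=\mathbb E_\mu\ell_{z(x)}=\frac{d\mu^Y}{d\gamma},\qquad L_\star=L_{p_\star}.
$$
For $p\ge1$ or $p\le0$, Jensen's inequality gives $\mathbb E_\gamma L_\mu^p\le e^{p(p-1)\Delta^2/2}$. By Hölder's inequality, any product of a fixed number of factors $L_\mu^{\pm1}$, $L_\star^{\pm1}$ and $\ell_z$ with $|z|\le\Delta$ has $\gamma$-expectation at most $C$. Hölder's inequality also gives
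$$
c\,|\varphi|_{4/3}\le\|\varphi\|\le C\,|\varphi|_4 .
$$

Let $\mathrm{He}_\alpha$ be the Hermite polynomials, so that $K\mathrm{He}_\alpha=z^\alpha$ and $|\mathrm{He}_\alpha|_2^2=\alpha!$. We use Nelson's hypercontractive inequality (Janson, 1997, Chapter 5): if $f$ is a linear combination of the $\mathrm{He}_\alpha$ with $|\alpha|=k$, and $p\ge2$, then $|f|_p\le(p-1)^{k/2}|f|_2$. In the expansion $\ell_z=\sum_\alpha z^\alpha\mathrm{He}_\alpha/\alpha!$, the degree-$k$ part has $L^2(\gamma)$ norm $|z|^k/\sqrt{k!}$. The expansion therefore converges in every $L^p(\gamma)$ with $p<\infty$.

For a polynomial $q=\sum q_\alpha z^\alpha$ put $q^\sharp=\sum q_\alpha\mathrm{He}_\alpha$, so that $Kq^\sharp=q$. If $q$ is homogeneous of degree $k$, let $[q]$ be the Frobenius norm of its symmetric coefficient tensor:
$$
[q]^2=\sum_\alpha\alpha!\,q_\alpha^2/k! .
$$
Then $|q(z)|\le[q]|z|^k$. Also $[qq']\le[q][q']$, because symmetrization is an orthogonal projection. Since $|q^\sharp|_2=\sqrt{k!}\,[q]$,
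$$
\|q^\sharp\|\le C\,3^{k/2}\sqrt{k!}\,[q]. \tag{8}
$$

Conversely, for $\varphi\in L^2_\star$ we have $K\varphi=\mathbb E_\gamma[\varphi\ell_z]=\sum_kq_k(z)$, where $q_k$ is homogeneous of degree $k$ with coefficients $\mathbb E_\gamma[\varphi\mathrm{He}_\alpha]/\alpha!$. Thus $k![q_k]^2=\mathbb E_\gamma[\varphi q_k^\sharp]\le|\varphi|_{4/3}|q_k^\sharp|_4$, which gives
$$
[q_k]\le C\,3^{k/2}\|\varphi\|/\sqrt{k!}. \tag{9}
$$
In particular $K\varphi$ is entire in $z$, and $\|K\varphi\|_\infty\le C\|\varphi\|$ on $|z|\le\Delta$.

**Lemma 1 (Residuals are comparable).** *For a prior $\mu$ put $u=u_\mu$, $v=1-u$, $a=1/u-1$, and let $h=\|\sqrt u-1\|$ be the Hellinger distance. Then*
$$
\|a-v\|\le Ch^{3/2},\qquad h\le\|v\|\le Ch,\qquad\|a\|\le Ch,\qquad h^2\le\mathrm{KL}(p_\star^Y\|\mu^Y)\le Ch^2 .
$$
*Moreover $c\le1+Ka\le C$ on $|z|\le\Delta$.*

*Proof.* Let $f=L_\mu-L_\star$. Its degree-$k$ Hermite part has $L^2(\gamma)$ norm at most $\min(|f|_2,\,2\Delta^k/\sqrt{k!})$. Hence
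$$
|f|_8\le\sum_k7^{k/2}|f|_2^{7/8}\big(2\Delta^k/\sqrt{k!}\big)^{1/8}\le C|f|_2^{7/8}\le C|f|_1^{3/8}|f|_8^{1/2},
$$
where the last step uses $|f|_2\le|f|_1^{3/7}|f|_8^{4/7}$. As $|f|_1\le2h$, we get $|f|_8\le Ch^{3/4}$.

Write $\mathbb E$ for expectation under $p_\star^Y$. By Cauchy–Schwarz, both $\mathbb Ev^4=\mathbb E_\gamma f^4L_\star^{-3}$ and $\mathbb Ea^4=\mathbb E_\gamma f^4L_\star L_\mu^{-4}$ are at most $Ch^3$. Since $a-v=av$, the first bound follows.

With $b=\sqrt u-1$ we have $|b|\le|v|$ and $v=-2b-b^2$. So $h\le\|v\|\le2h+\|v^2\|\le Ch$, using $h\le\sqrt2$. Then $\|a\|\le\|v\|+\|a-v\|\le Ch$.

Squared Hellinger distance is at most relative entropy. In the other direction, since $\mathbb Ev=0$,
$$
\mathrm{KL}(p_\star^Y\|\mu^Y)=\mathbb E\log(1+a)\le\mathbb E(a-v)=\langle a,v\rangle\le Ch^2 .
$$
Finally $1+Ka=\mathbb E_\gamma[\ell_zL_\star/L_\mu]\le C$. By Jensen's inequality it is at least $1/\mathbb E_\gamma[\ell_zL_\mu/L_\star]\ge c$. ∎

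### A.2 The oracle flow

Write $\mathcal G(\varphi)=G(\rho_\varphi)=\mathbb E_{p_\star}K\varphi-\log\mathbb E_\rho e^{K\varphi}$. Its gradient is $v_{\rho_\varphi}$, and its Hessian is the bounded form $-\mathrm{Var}_{\rho_\varphi}(K\,\cdot)$. So $\mathcal G$ is concave with Lipschitz gradient, and (3) has a unique global solution. By (2), every prior $\nu$ satisfies
$$
\mathrm{KL}(\nu\|\rho)+\langle v_\nu,\varphi\rangle=\mathcal G(\varphi)+\mathrm{KL}(\nu\|\rho_\varphi). \tag{10}
$$
The next lemma is standard convex analysis.

**Lemma 2 (The oracle's gain).** *The minimum in (4) is attained, and*
$$
V(t)=\max_\varphi\Big\{\mathcal G(\varphi)-\frac{\|\varphi\|^2}{2t}\Big\}. \tag{11}
$$
*Moreover*
$$
V(t)\le G(\nu_t)=\int_0^t\|\dot\psi_\tau\|^2d\tau\le2V(t),\qquad\|\psi_t\|^2\le2tV(t),\qquad\|\dot\psi_t\|^2\le\frac{2V(t)}t .
$$

*Proof.* The objective in (11) is continuous and strongly concave, so it has a maximizer $\varphi^\circ$, which satisfies $\varphi^\circ=t\,v_{\rho_{\varphi^\circ}}$. By (10), the objective of (4) minus that of (11) equals
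$$
\mathrm{KL}(\nu\|\rho_\varphi)+\|\varphi-tv_\nu\|^2/(2t).
$$
This is nonnegative and vanishes at $(\rho_{\varphi^\circ},\varphi^\circ)$, which proves attainment and (11).

Along the flow, $\frac d{d\tau}\mathcal G(\psi_\tau)=\|\dot\psi_\tau\|^2$ and
$$
\tfrac d{d\tau}\|\dot\psi_\tau\|^2=-2\,\mathrm{Var}_{\nu_\tau}(K\dot\psi_\tau)\le0. \tag{12}
$$
Hence $\|\psi_t\|^2\le t\mathcal G(\psi_t)$ and $t\|\dot\psi_t\|^2\le\mathcal G(\psi_t)$. Taking $\varphi=\psi_t$ in (11) gives $\mathcal G(\psi_t)\le2V(t)$.

For $\tau\le t$ and any $\varphi$, concavity gives
$$
\tfrac d{d\tau}\tfrac12\|\psi_\tau-\varphi\|^2\le\mathcal G(\psi_\tau)-\mathcal G(\varphi)\le\mathcal G(\psi_t)-\mathcal G(\varphi).
$$
Integrating yields $\mathcal G(\psi_t)\ge\mathcal G(\varphi)-\|\varphi\|^2/(2t)$, so $\mathcal G(\psi_t)\ge V(t)$. ∎

### A.3 The archive law

**Proof of Proposition 1.** Keep the notation of Lemma 1, and let $g=1+Ka=d\mathcal T[\mu]/d\mu$. Then $\log g=Ka-\mathcal E$, where
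$$
\mathcal E=(Ka)^2\,\omega(g),\qquad\omega(\zeta)=\frac{\zeta-1-\log\zeta}{(\zeta-1)^2}.
$$
We approximate $\mathcal E$ by a back-projection in two steps.

*A polynomial in $g$.* The function $\omega$ is holomorphic in the right half-plane, and $g$ takes values in $[1/M,M]$ for some $M=M(\Delta)>1$. This interval lies in a compact subset of the disc $|\zeta-M|<M$. So the degree-$N$ Taylor polynomial $\omega_N$ of $\omega$ at $M$ has $j$-th coefficient at most $C^{j+1}$, and it satisfies $|\omega(g)-\omega_N(g)|\le Ce^{-cN}$. Choose $N\le Cn$ so that $\mathcal E_N=(Ka)^2\omega_N(g)$ is uniformly within $2^{-n-1}\|v\|^2$ of $\mathcal E$.

*A polynomial in $z$.* For a power series $f=\sum_kq_k$ with homogeneous terms $q_k$, put $\|f\|_{\mathcal A}=\sum_k(2\Delta)^k[q_k]$. This norm is submultiplicative. By (9) and Lemma 1, $\|Ka\|_{\mathcal A}\le C\|v\|\le C$. Therefore
$$
\|\mathcal E_N\|_{\mathcal A}\le C^{N+1}\|v\|^2 .
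$$
Let $q$ be the truncation of $\mathcal E_N$ at degree $J$. On $|z|\le\Delta$ we have $|\mathcal E_N-q|\le2^{-J}\|\mathcal E_N\|_{\mathcal A}$. Choose $J\le Cn$ so that this is at most $2^{-n-1}\|v\|^2$. By (8),
$$
\|q^\sharp\|\le C\,3^{J/2}\sqrt{J!}\,\|\mathcal E_N\|_{\mathcal A}\le(n+1)^{Cn}\|v\|^2 .
$$

Set $w=a-v-q^\sharp$. Then $\log g-K(v+w)=q-\mathcal E$, which gives the first claim. The second follows from the last display and
$$
\|a-v\|\le C\|v\|^{3/2}\le2^{-n}\|v\|+C^22^n\|v\|^2 .\qquad∎
$$

**Proof of Theorem 1.** Fix $t$. Write $V=V(t)$, $v_s=v_{\pi_s}$ and $\delta=(1+V)/t$. Taking $\nu=\rho$ in (4) shows that $\delta\le C$.

*Step 1: the residuals.* We claim that
$$
\sum_{s<t}\|v_s\|^2\le CV,\qquad\|v_t\|^2\le CV/t. \tag{13}
$$
Let $\nu$ attain (4). Jensen's inequality $\log K(1/u)\ge K\log(1/u)$ gives the classical estimate
$$
\mathbb E_\nu\log\frac{d\pi_{s+1}}{d\pi_s}\ge\mathrm{KL}(\nu^Y\|\pi_s^Y)-\mathrm{KL}(\nu^Y\|p_\star^Y).
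$$
The left sides sum over $s<t$ to at most $\mathrm{KL}(\nu\|\rho)$, and $\mathrm{KL}(\nu^Y\|p_\star^Y)\le\|v_\nu\|^2$. Hence $\sum_{s<t}\mathrm{KL}(\nu^Y\|\pi_s^Y)\le2V$.

By the triangle inequality, the Hellinger distance $h_s$ between $\pi_s^Y$ and $p_\star^Y$ satisfies $h_s^2\le2\,\mathrm{KL}(\nu^Y\|\pi_s^Y)+2\|v_\nu\|^2$. So $\sum_{s<t}h_s^2\le8V$, and Lemma 1 gives the first claim.

The divergence $\mathrm{KL}(p_\star^Y\|\pi_s^Y)$ is nonincreasing in $s$. This is the ascent property in SA's Theorem 1, whose finiteness hypotheses hold by Lemma 1. The same lemma shows that this divergence is comparable to $\|v_s\|^2$, so the second claim follows from the first.

*Step 2: accumulating the rounds.* For an integer $n\ge1$ put $\sigma=2^{-n}+B_n\sqrt\delta$. If $\delta$ is below a small constant, take $n=\lfloor c_1\Lambda_t/\log\Lambda_t\rfloor$, with $c_1=c_1(\Delta)$ so small that $B_n\le\delta^{-1/4}$. Otherwise take $n=1$. In both cases
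$$
\sigma\le C\exp(-c\Lambda_t/\log\Lambda_t)\le C .
$$
Let $w_s$ be given by Proposition 1 for $\pi_s$ and this $n$, and put $\theta_s=\sum_{r<s}(v_r+w_r)$. By (13), for $s\le t$,
$$
\log\frac{d\pi_s}{d\rho}=K\theta_s+\xi_s,\qquad\|\xi_s\|_\infty\le C\sigma V. \tag{14}
$$
Let $\Theta_\tau=\int_0^\tau v_{\lfloor r\rfloor}\,dr$. For $0\le\tau\le t$, (13) and Cauchy–Schwarz give
$$
\|\theta_{\lfloor\tau\rfloor}-\Theta_\tau\|\le\sum_{r<t}\|w_r\|+\max_{r<t}\|v_r\|
\le C\big(2^{-n}\sqrt{tV}+B_nV+\sqrt V\big)\le C\sigma\sqrt{tV}. \tag{15}
$$
The last step uses $V/t\le\delta$ and $1/t\le\delta$.

*Step 3: comparison with the flow.* We adapt the contraction argument for monotone flows (Brézis, 1973). Let $s=\lfloor\tau\rfloor$. By (2), (14) and $\dot\psi_\tau=v_{\nu_\tau}$,
$$
\begin{aligned}
0&\le\mathrm{KL}(\pi_s\|\nu_\tau)+\mathrm{KL}(\nu_\tau\|\pi_s)
=(\mathbb E_{\pi_s}-\mathbb E_{\nu_\tau})\big[K(\theta_s-\psi_\tau)+\xi_s\big]\\
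&\le-\langle v_s-\dot\psi_\tau,\ \theta_s-\psi_\tau\rangle+C\sigma V .
\end{aligned}
$$
With (15), this gives for noninteger $\tau<t$
$$
\tfrac d{d\tau}\tfrac12\|\Theta_\tau-\psi_\tau\|^2
=\langle v_s-\dot\psi_\tau,\ \Theta_\tau-\psi_\tau\rangle
\le C\sigma V+C\sigma\sqrt{tV}\,\|v_s-\dot\psi_\tau\| .
$$
By (13) and Lemma 2, $\int_0^t\|v_{\lfloor\tau\rfloor}-\dot\psi_\tau\|\,d\tau\le C\sqrt{tV}$. Integrating gives $\|\Theta_t-\psi_t\|^2\le C\sigma tV$. Using (15) again, together with $\sigma\le C$,
$$
\|\theta_t-\psi_t\|\le C\sqrt{\sigma tV}.
$$

*Step 4: conclusion.* The function $f=\log(d\pi_t/d\nu_t)$ equals $K(\theta_t-\psi_t)+\xi_t$ plus a constant. So for any priors $\mu$ and $\mu'$,
$$
|\mathbb E_\mu f-\mathbb E_{\mu'}f|\le C\sqrt{\sigma tV}\,\big(\|v_\mu\|+\|v_{\mu'}\|\big)+C\sigma V .
$$
The residuals of $\pi_t$ and $\nu_t$ have norm at most $C\sqrt{V/t}$, by (13) and Lemma 2. Taking $(\mu,\mu')=(\pi_t,\nu_t)$ bounds the left side of (5) by $C\sqrt\sigma\,V$.

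Next, $\mathbb E_{\nu_t}f\le0\le\mathbb E_{\pi_t}f$. Taking $\mu'=\nu_t$ and then $\mu'=\pi_t$ gives
$$
|\mathbb E_\mu f|\le C\sqrt\sigma\big(V+\sqrt{tV}\|v_\mu\|\big)\le C\sqrt\sigma\big(V+t\|v_\mu\|^2\big).
$$
With the bound on $\sigma$, this proves (5) and (6). Inequality (6) with $\mu=p_\star$, together with Lemma 2, gives (7). ∎

**Proof of Corollary 1.** Partition the compact set $S$ into finitely many measurable cells $S_i$, each within distance $r$ of a point $z_i\in S$. Let
$$
\nu=\sum_ip_\star(z\in S_i)\,\rho\big(\,\cdot\,\big|\,|z-z_i|\le r\big).
$$
Convexity of relative entropy gives
$$
\mathrm{KL}(\nu\|\rho)\le\max_i\log\frac1{\rho(|z-z_i|\le r)}<\infty,\qquad\mathrm{KL}(p_\star^Y\|\nu^Y)\le2r^2 .
$$
By Lemma 1, $V(t)\le\mathrm{KL}(\nu\|\rho)+Ctr^2$. Since $r$ is arbitrary, $V(t)/t\to0$ and so $\eta_t\to0$. Under the second condition take $r=t^{-1/2}$. This gives the stated bound on $V(t)$. Then $\Lambda_t\sim\log t$, and $\eta_tV(t)\to0$. ∎

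### A.4 The consequences

**Proof of Theorem 2.** Let $j\le k$ satisfy $\mu_j=\mu_k$ and $t\varepsilon^{2j}\to\infty$. The basic statement is the case $j=k$.

*Upper bound on $V$.* The Hermite expansion of $f=L_{\mu_k}-L_\star$ contains only terms of degree at least $k+1$ in the weak coordinates. Its part of total degree $i$ therefore has $L^2(\gamma)$ norm at most $2\varepsilon^{k+1}\Delta^i/\sqrt{i!}$. By hypercontractivity,
$$
\|v_{\mu_k}\|^2=\mathbb E_\gamma[f^2/L_\star]\le C|f|_4^2\le C\varepsilon^{2k+2}.
$$
If $(z_R,z_B)$ has its true law under $\mu_k$, then $v_{\mu_k}=0$. In either case $t\|v_{\mu_k}\|^2\to0$, and (4) gives $V(t)\le I_k+o(1)$. Since $t\to\infty$, it follows that $\eta_t\to0$.

*Lower bound on $V$.* A fixed $q\in\mathcal P_j$, written in the variable $z$, has coefficients $O(\varepsilon^{-j})$. By (8), $\|q^\sharp\|^2/t\to0$. Then (11) gives
$$
\liminf V(t)\ge U:=\sup_{q\in\mathcal P_j}\big\{\mathbb E_{p_\star}q-\log\mathbb E_\rho e^q\big\}.
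$$
In particular $U$ is finite. We show that $U\ge I_j$.

List the monomials of $\mathcal P_j$ as $q_1,q_2,\dots$, and put $q_\lambda=\sum_{i\le N}\lambda_iq_i$. Maximize
$$
\mathbb E_{p_\star}q_\lambda-\log\mathbb E_\rho e^{q_\lambda}-|\lambda|^2/(2N)
$$
over $\lambda\in\mathbb R^N$, and let $\rho^{(N)}\propto e^{q_\lambda}\rho$ at the maximizer. Stationarity reads $\lambda_i=N(\mathbb E_{p_\star}q_i-\mathbb E_{\rho^{(N)}}q_i)$. The maximum therefore equals
$$
\mathrm{KL}(\rho^{(N)}\|\rho)+\frac N2\sum_{i\le N}\big(\mathbb E_{p_\star}q_i-\mathbb E_{\rho^{(N)}}q_i\big)^2,
$$
and it is at most $U$.

The laws of $(z_R,z_B)$ under $\rho^{(N)}$ live on a compact ball, so they have a weak limit point. This limit gives every $q_i$ its true mean. By lower semicontinuity, its relative entropy with respect to the law of $(z_R,z_B)$ under $\rho$ is at most $U$. Reweighting $\rho$ by the corresponding density gives a member of $\mathcal M_j$ with the same relative entropy. Thus $U\ge I_j=I_k$, and $V(t)\to I_k$.

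*Identification.* By (10), Lemma 2 and (6),
$$
\mathrm{KL}(\mu_k\|\pi_t)\le I_k-V(t)+\sqrt{2tV(t)}\,\|v_{\mu_k}\|+\eta_t\big(V(t)+t\|v_{\mu_k}\|^2\big)\longrightarrow0 .\qquad∎
$$

**Proof of Theorem 3.** If $\log(d\mu/d\rho)$ is a bounded function of $z$, then $\mathrm{KL}(p_\dagger\|\mu)=H-G(\mu)$. Taking $\nu=p_\dagger$ in (4) gives $V(t)\le H$. By (6) with $\mu=p_\star$, we have $|G(\pi_t)-G(\nu_t)|\le e^{-c\kappa_t}$ for large $t$. It therefore suffices to prove both bounds for $\nu_t$, with errors that are negative powers of $t$. Note that $k_\pm!=t^{1\pm\beta+o(1)}$ and $e^{O(k_\pm)}=t^{o(1)}$.

*Lower bound.* By (9) and Lemma 2, $K\psi_t$ differs uniformly from its Taylor polynomial of degree $k_+$ by at most
$$
C\sqrt{tH}\sum_{i>k_+}\frac{(\sqrt3\Delta)^i}{\sqrt{i!}}\le t^{-\beta/2+o(1)} .
$$
A uniform change in the exponent changes the gain by at most twice as much. Hence $D_{k_+}\le\mathrm{KL}(p_\dagger\|\nu_t)+t^{-\beta/2+o(1)}$.

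*Upper bound.* The number $H-D_{k_-}$ is the supremum of $\mathbb E_{p_\star}q$ over polynomials of degree at most $k_-$ with $\mathbb E_\rho e^q=1$. Since $q=0$ competes, we may assume $\mathbb E_{p_\star}q\ge0$. The entropy inequality gives
$$
\mathbb E_{p_\star}q_+\le H+\log\mathbb E_\rho e^{q_+}\le H+\log2,
$$
where $q_+=\max(q,0)$. So $\mathbb E_{p_\star}|q|\le2(H+\log2)$, and the $L^1$ norm of $q$ on the cube is bounded independently of $q$ and $t$.

Expand $q$ in tensor Legendre polynomials on the cube. There are at most $(k_-+1)^m$ terms, each coefficient is $O((2k_-+1)^m)$, and each Legendre polynomial has monomial coefficients $e^{O(k_-)}$. So the coefficients of $q$ are $e^{O(k_-)}$. By (8), $\|q^\sharp\|^2\le t^{1-\beta+o(1)}$, uniformly in $q$. Lemma 2 and (11) now give
$$
G(\nu_t)\ge V(t)\ge H-D_{k_-}-t^{-\beta+o(1)} .\qquad∎
$$

### A.5 Sharpness and other noise

**Proof of Proposition 2.** *(i)* For $z=x$, the proof of Theorem 2 with $z_B\equiv0$ and $k=0$ shows that $\eta_t\to0$ and $V(t)\to H=\mathrm{KL}(p_\star\|\rho)>0$. Since $G(\pi_t)\le H$, (7) shows that the ratio tends to $1$.

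For $z=\varepsilon x$, (9) gives $\mathrm{Var}_\mu(K\varphi)\le C\varepsilon^2\|\varphi\|^2$ for every prior $\mu$. By (12) and Lemma 2,
$$
G(\nu_t)\ge t\|v_\rho\|^2e^{-C\varepsilon^2t}\ge2V(t)\,e^{-C\varepsilon^2t}.
$$
Here $V(t)>0$ by (11), because $\nabla\mathcal G(0)=v_\rho\ne0$. Also $V(t)\le\mathrm{KL}(p_\star\|\rho)$, so $\eta_t\to0$. By (6) and (7), the ratio tends to $2$.

*(ii)* The first round creates a complex zero of the density. Later rounds keep it, while the oracle's density has none. We show that this limits how close the two can be. Implied constants below may depend on $p_\star$.

Put $a_r=1/u_{\pi_r}-1$ and $g_r=1+Ka_r$. By (9), $g_r$ is entire and $g_r-1=O(\|v_r\|)$ on each fixed disc. Since $V\le H$, (13) gives $\sum_r\|v_r\|^2<\infty$.

*The function $g_0$ has a zero.* The ratio $1/u_\rho$ lies between two positive constants. Its Gaussian convolution $g_0$ does too on $\mathbb R$, and $g_0(\zeta)=O(e^{|\zeta|^2/2})$ on $\mathbb C$. If $g_0$ had no zero, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two. The bounds on $\mathbb R$ would then force it to be constant, and so equal to $1$. This would give $0=\mathbb E_{p_\star}Ka_0=\mathbb E_{p_\star^Y}[v_0^2/u_\rho]$, and hence $\rho=p_\star$. So $g_0(\zeta_0)=0$ for some nonreal $\zeta_0$.

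*Polynomial approximation.* We use two classical inequalities for a polynomial $p$ of degree at most $k$ (Borwein and Erdélyi, 1995). Remez's inequality gives $\sup_{[-1,1]}|p|\le8^k\sup_S|p|$ whenever $\rho(S)\ge1/2$. Bernstein's gives $|p(\zeta)|\le(2|\zeta|+1)^k\sup_{[-1,1]}|p|$. So on the disc $\Omega=\{|\zeta|<|\zeta_0|+1\}$, with $R=8(2|\zeta_0|+3)$,
$$
\sup_\Omega|p|\le R^k\sup_S|p|\qquad\text{whenever }\rho(S)\ge\tfrac12. \tag{16}
$$

Fix $s\ge1$ such that $|g_r-1|\le1/2$ on $|\zeta|\le4R$ for all $r\ge s$. Let $\Phi=\log(d\pi_s/d\rho)$. For $t>s$, on $[-1,1]$,
$$
f_t:=\log\frac{d\pi_t}{d\nu_t}=\Phi+K\Big(\sum_{s\le r<t}a_r-\psi_t\Big)-\sum_{s\le r<t}(g_r-1-\log g_r)+\text{const}.
$$
The argument of $K$ has norm $O(\sqrt t)$. The last sum is holomorphic on $|\zeta|\le4R$ and bounded there uniformly in $t$.

Take $t_k=\lfloor\sqrt{k!}\rfloor$ and truncate both Taylor series at degree $k$. By (9) and Cauchy's estimates, the errors on $[-1,1]$ are $O(3^{k/2}(k!)^{-1/4})$ and $O((4R)^{-k})$. So there are polynomials $p_k$ of degree at most $k$ with
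$$
f_{t_k}=\Phi-p_k+O\big((4R)^{-k}\big)\quad\text{on }[-1,1].
$$

*The contradiction.* Suppose (ii) fails for every $A$. Since $\log t_k/\log\log t_k\sim k/2$, the left side of (5) at time $t_k$ is $O((4R)^{-2k})$. That quantity is
$$
\mathbb E_{\nu_t}\big[(e^{f_t}-1)f_t\big]\ge\tfrac12\,\mathbb E_{\nu_t}\min(f_t^2,1).
$$
Since $\mathrm{KL}(p_\star\|\nu_t)\le H$, we have $\mathbb E_{p_\star}\log_+(dp_\star/d\nu_t)\le H+1$. By Markov's inequality, $d\nu_t/d\rho$ exceeds a fixed positive constant on a set of $\rho$-measure at least $7/8$. A second use of Markov's inequality gives, for large $k$, sets $S_k$ with $\rho(S_k)\ge3/4$ on which $\Phi-p_k=O((4R)^{-k})$.

Apply (16) to $p_{k+1}-p_k$ on $S_k\cap S_{k+1}$. This difference is $O(4^{-k})$ on $\Omega$, so $p_k$ converges there to a holomorphic function $p$. On $\limsup_kS_k$, which has positive measure, $p=\Phi$. The identity theorem gives $e^p=\prod_{r<s}g_r$ on $\Omega$. This contradicts $g_0(\zeta_0)=0$. ∎

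**Proof of Remark 1.** Constants may now depend on the noise. All likelihood ratios lie between two positive constants and are Lipschitz in $z$, uniformly in $y$. This gives every bound of Lemma 1 except the first. It also shows that $K\varphi$ is bounded and Lipschitz on the ball $|z|\le\Delta$, with constants $C\|\varphi\|$.

A signed measure on the ball whose convolution with the noise vanishes is zero, because its Fourier transform is entire and vanishes near the origin. We use this fact twice.

First, by weak compactness, the Wasserstein-1 distance between the laws of $z$ under $\mu$ and $p_\star$ tends to zero with $\|v_\mu\|$, uniformly in both priors. By the Lipschitz bound, so does $\sup_y|a(y)|$. Thus $\|a-v\|=\|av\|\le2^{-n}\|v\|$ when $\|v\|$ is below some threshold $r_n>0$. Otherwise $\|av\|\le C\|v\|^2/r_n$.

Second, by the Hahn–Banach theorem, back-projections of bounded functions are dense among continuous functions on the ball. For $v\ne0$, the functions $\mathcal E/\|v\|^2$ from the proof of Proposition 1 are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, finitely many such back-projections approximate all of them to within $2^{-n}$.

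Together these prove Proposition 1 with some finite $B_n\ge1$ independent of the priors. The proof of Theorem 1 then applies with $n$ chosen to nearly minimize $\sigma=2^{-n}+B_n\sqrt\delta$. This $\sigma$ is bounded and tends to zero with $\delta$. ∎
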